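# A sharp threshold for the speed of coordinate-wise optimization for the Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate-wise optimization solves the Lasso at a linear rate for every design matrix. For the Fused Lasso it can stop short of the optimum, but it remains in use as the inner loop of exact methods. In this article, we ask how fast it approaches its limit. We show that convergence is linear whenever $X^TX$ is diagonally dominant, and that this threshold is sharp. If dominance may fail by an arbitrarily small factor, there is a single strongly convex problem on which every regular sublinear rate, however slow, occurs for some starting point. The iterates converge to the global optimum and are the same for every order of the coordinates, so random or greedy selection does not help. For the cyclic order, the design can also be standardized and arbitrarily close to orthonormal. We further give a problem with four coefficients on which the method carries out Euclid's algorithm, and we show that fusing ties immediately restores linear convergence for all designs.

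## 1 Introduction

Much of the practical success of $L_1$-penalized regression is due to coordinate-wise optimization. For the Lasso (Tibshirani, 1996), each one-dimensional problem has a closed form solution, and cycling through the coordinates converges linearly whatever the design matrix (Luo and Tseng, 1992; Tseng and Yun, 2009). The Fused Lasso (Tibshirani et al., 2005) also penalizes differences along the edges of a graph $\mathcal G=(V,E)$ and has the loss function

$$
g(\beta)=\frac12\|y-X\beta\|_2^2+\lambda_1\sum_{k=1}^p w_k|\beta_k|+\lambda_2\sum_{(k,l)\in E,\,k<l}w_{kl}|\beta_k-\beta_l|. \tag{1}
$$

Here the penalty is not separable, and the coordinate-wise method can get stuck (Friedman et al., 2007). Höfling, Binder and Schumacher (2010) call this method the *naive algorithm* and show, following Tseng (2001), that its cluster points are coordinate-wise minima. Their exact algorithm runs the naive one until it converges, fuses or splits sets of coefficients, and repeats. Their analysis counts each complete naive run as one step, which leads to the question of what such a step costs. Does the naive algorithm converge linearly, as it does for the Lasso? Does it do so at least when $g$ is strongly convex and the limit is the global optimum?

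Earlier work does not settle this. The linear rates above rely on separability. The lower bounds of Sun and Ye (2021) concern the size of a linear rate. For a nonseparable maximum of affine functions, Voráček and Werner (2024) show under a boundedness assumption that a version of coordinate descent converges, and that its steps fall below $\varepsilon$ within $O(1/\varepsilon)$ iterations. This does not bound the distance to the limit. Coordinate descent can fail to converge for specially constructed smooth convex functions (Bolte and Pauwels, 2022). The related method of alternating projections can be arbitrarily slow in infinite dimensions (Bauschke et al., 2009), and logarithmically slow for a nonpolyhedral set in the plane (Bauschke and Tung, 2026). We know of no earlier example in which coordinate-wise optimization converges sublinearly to the minimum of a strongly convex, piecewise linear-quadratic function.

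In Section 2, we identify a sharp threshold between linear and arbitrarily slow convergence, and describe a small change to the algorithm that avoids the slow case. Section 3 gives an explicit example in which convergence is sublinear for a set of responses of positive measure. We discuss the results in Section 4. All proofs are in the appendix.

## 2 The Algorithm

We first fix our terminology and treat the designs for which the naive algorithm is fast. We then explain what happens for other designs and state the main result.

### 2.1 Naive algorithm

Throughout, the penalty parameters and weights are positive and the columns $x_k$ of $X$ are nonzero. Then $g$ has bounded level sets and is strictly convex in each coordinate. By the *standard Fused Lasso* we mean (1) with edges $(k,k+1)$ and all weights equal to 1.

A *step* at $k$ minimizes $g$ over $\beta_k$, and it is a *move* if it changes $\beta_k$. A *run* is a sequence of steps that visits every coordinate infinitely often. We cut a run into *rounds*, each of which ends as soon as it has visited all coordinates, and write $\beta^{(m)}$ for the estimate after $m$ rounds. In the cyclic order $1,\dots,p$, a round is a *sweep*.

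A run converges *linearly* if $\|\beta^{(m)}-\beta^\infty\|\le Cq^m$ for some $\beta^\infty$, $C$ and $q<1$. We write $a_r\asymp b_r$ if $a_r/b_r$ stays between two positive constants.

### 2.2 Diagonally dominant designs

The relevant property of the design is

$$
\rho(X)=\max_k\sum_{l\ne k}\frac{|x_k^Tx_l|}{x_k^Tx_k}.
$$

For standardized predictors, this is the largest total absolute correlation of one predictor with all others.

**Theorem 1.** *Assume that $\rho(X)\le1$. Then for every graph, all weights and penalty parameters, every response and every starting point, every run converges linearly to a coordinate-wise minimum of $g$.*

The constants may depend on the run, and the limit need not be the global optimum.

### 2.3 How tied coefficients act as ratchets

To see what changes for $\rho(X)>1$, consider two neighboring coefficients with the same value. Suppose the data pull the first, the *leader*, upwards just hard enough to balance the penalty. The second, the *follower*, is pulled hard enough to catch up with the leader but not to pass it. Each time the leader advances, the follower closes the gap, and the kink of the penalty then keeps the leader from going back. The pair behaves like a ratchet.

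As the follower only copies, its row of $X^TX$ has no effect on its value. Its column still affects all leaders. The ratchets can therefore interact through an arbitrary matrix, which need be neither symmetric nor positive definite.

**Definition 1.** Let $A$ be an $N\times N$ matrix. The entries of $v\in\mathbb R^N$ are called *registers*, and $R=v-Av$ is the vector of their *residuals*. An update of register $i$ is
$$v_i\leftarrow\min\{v_i,(Av)_i\}.$$
If $R_i>0$, this lowers $v_i$ by $R_i$, and we say that register $i$ *fires*. An infinite sequence of firings is a *forced trajectory* if exactly one residual is positive at all times and $v\to0$.

The registers will be the distances of the pairs from their optimal values. We construct a system of seven registers whose firings come in cycles of two types. One type roughly doubles the size of the firings, and the other multiplies it by about $2/3$. The starting point encodes the sequence of types, so the size can be made to follow a prescribed schedule.

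Some ingredients are familiar from other settings. The residuals evolve much as in the numbers game of Mozes (1990). Prescribing an orbit by a sequence of symbols is standard in dynamical systems (Smale, 1967), and lower bounds that hold for every selection rule are well known in discrete local search (Schäffer and Yannakakis, 1991).

### 2.4 Above the threshold every rate occurs

**Definition 2.** A strictly decreasing sequence $\varepsilon_r\to0$ is *regular* if
$$\frac{\varepsilon_{r+1}-\varepsilon_{r+2}}{\varepsilon_r-\varepsilon_{r+1}}\to1.$$

Examples are $e^{-\sqrt r}$, $(r+1)^{-\alpha}$ for $\alpha>0$, and $1/\log(r+2)$.

Regular sequences can decay as slowly as we like. Given $\delta_r\to0$, choose $1\le n_1<n_2<\dots$ with $\delta_r\le2^{-j}$ for $r\ge n_j$. Then $\varepsilon_r=\sum_j2^{-j}e^{-r/n_j}$ is at least $\delta_r/(2e)$ for $r\ge n_1$. It is regular because its differences are a positive mixture of geometric sequences with ratios tending to 1.

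**Theorem 2.** *Let $\rho_0>1$ and $\lambda_1,\lambda_2>0$. There are an invertible $X$ with $\rho(X)\le\rho_0$ and a response $y$ for which the standard Fused Lasso, with global optimum $\beta^\ast$, has the following property. For every regular sequence $\varepsilon_r$ there is a starting point such that:*

*(a) At every iterate exactly one coordinate can move. All runs therefore make the same moves. Every round contains at least one and at most a bounded number of them.*

*(b) The estimate $\beta^r$ after $r$ moves satisfies*
$$\|\beta^r-\beta^\ast\|\asymp\varepsilon_r\qquad\text{and}\qquad g(\beta^r)-g(\beta^\ast)\asymp\varepsilon_r^2.$$

*Without the restriction on $\rho(X)$, one can take $p=14$.*

The problem is fixed before the rate is chosen, and the starting point can be arbitrarily close to $\beta^\ast$. Part (a) covers random, greedy and active set rules alike. For the cyclic order, we can also make the problem as well conditioned as we wish.

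**Theorem 3.** *Let $\rho_0>1$, $0<\delta<1$ and $\lambda_1,\lambda_2>0$. There is a standard Fused Lasso problem with*
$$\|x_k\|_2=1\ \text{ for all }k,\qquad \|X^TX-I\|_2\le\delta,\qquad\rho(X)\le\rho_0,$$
*such that for every regular sequence $\varepsilon_m$ there is a starting point whose cyclic run satisfies*
$$\|\beta^{(m)}-\beta^\ast\|\asymp\varepsilon_m\qquad\text{and}\qquad\|\beta^{(m+1)}-\beta^{(m)}\|\asymp\varepsilon_m-\varepsilon_{m+1}.$$

This has consequences for the usual stopping rule, which ends the run once a sweep changes $\beta$ by less than $\tau$. Take $\varepsilon_m=1/\log(m+2)$. As $\tau\to0$, the number of sweeps is of order $1/(\tau\log^2(1/\tau))$, and the remaining error is of order $1/\log(1/\tau)$.

All coefficients in these runs are nonzero and hence active. The cyclic run is thus exactly the first inner loop of both the maximum-flow and the Huber penalty algorithm of Höfling et al. (2010).

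### 2.5 Alternative algorithm using immediate fusion

A ratchet works by forming and breaking the same tie infinitely often. We can prevent this by fusing a tie when it appears instead of waiting for convergence. The algorithm below treats a tie with zero in the same way.

> **Algorithm 1: Coordinate-wise optimization with immediate fusion.**
>
> Start with the sets $\{1\},\dots,\{p\}$ and cycle through the sets that are not frozen. For each such set $F$:
>
> 1. Minimize $g$ over the common value of $F$, taking the nearest minimizer if there are several.
> 2. Merge $F$ with every adjacent set that now has the same value.
> 3. If the value is 0, freeze the set.

**Theorem 4.** *For every instance of (1) and every starting point, Algorithm 1 converges linearly.*

As with any method that only fuses, a splitting step is still needed to reach the global optimum in general.

## 3 An Example

The starting points in Theorems 2 and 3 are chosen with care. We now show that sublinear convergence also occurs from $\beta=0$, for a set of responses of positive measure. Consider the standard Fused Lasso with $\lambda_1=\lambda_2=2$ and

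$$
X=\begin{pmatrix}1&-1&0&1\\0&1&0&1\\0&-1&1&1\\0&0&0&1\end{pmatrix},\qquad
X^Ty=\begin{pmatrix}4+b\\2+2a+\kappa_2\\2+b-a\\5b+\kappa_4\end{pmatrix},
$$

where $0<b<a\le1$ and $\kappa_2,\kappa_4\in[0,1]$. The map from the four parameters to $y$ is affine and invertible, so these responses form a set with nonempty interior.

Let $\bar\beta=(a+b,a+b,b,b)^T$. We also need the subtractive form of Euclid's algorithm, with $(a_0,b_0)=(a,b)$ and

$$a_{m+1}=\max\{a_m-b_m,b_m\},\qquad b_{m+1}=\min\{a_m-b_m,b_m\}.$$

**Theorem 5.** *The cyclic run over all four coordinates, started at 0, satisfies*
$$\bar\beta-\beta^{(m)}=(a_m+b_m,\ a_m+b_m,\ b_m,\ b_m)^T.$$

*(a) It converges to $\bar\beta$ if and only if $a/b$ is irrational. For $\kappa_2=\kappa_4=0$, the point $\bar\beta$ is the global optimum.*

*(b) For almost every response in the set above, it converges to $\bar\beta$ and $\|\beta^{(m)}-\bar\beta\|^{1/m}\to1$.*

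Table 1 shows a rational case. The algorithm gets stuck at a distance from $\bar\beta$ given by the greatest common divisor.

| $m$ | $8(a_m,b_m)$ | $8\beta^{(m)}$ |
|---|---|---|
| 0 | (8, 3) | (0, 0, 0, 0) |
| 1 | (5, 3) | (3, 3, 0, 0) |
| 2 | (3, 2) | (6, 6, 1, 1) |
| 3 | (2, 1) | (8, 8, 2, 2) |
| 4 | (1, 1) | (9, 9, 2, 2) |
| 5 and later | (1, 0) | (10, 10, 3, 3) |

*Table 1: Exact iterates for $a=1$ and $b=3/8$, where $8\bar\beta=(11,11,3,3)$.*

## 4 Discussion

We have shown that getting stuck is not the only difficulty of coordinate-wise optimization for the Fused Lasso. Even when the method converges to the optimum of a strongly convex problem, it can do so arbitrarily slowly, and no choice of coordinate order changes this. The condition $\rho(X)\le1$ rules out such behavior, and the constant 1 cannot be increased. For implementations, Theorem 4 suggests fusing ties inside the inner loop.

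The threshold is a worst-case statement. Our designs satisfy exact algebraic relations, and we do not claim that a typical design with $\rho(X)>1$ is slow. Two questions remain open. The first is whether convergence is linear for almost every triple of design, response and starting point. The second is whether nearly orthonormal designs can be slow for every order at once.

## A Proof of Theorem 1

Let $T_k$ be the map that performs a step at $k$. In this section, all distances are taken in the maximum norm. We need two lemmata.

**Lemma 1.** *If $\rho(X)\le1$, each $T_k$ is nonexpansive. Moreover, for every point $b$ there is a $\delta>0$ such that*
$$T_k(b+sh)-T_k(b)=s\,\bigl(T_k(b+h)-T_k(b)\bigr)$$
*for all $k$, all $\|h\|\le\delta$ and all $s\in[0,1]$.*

*Proof.* The new value of $\beta_k$ minimizes
$$\frac{x_k^Tx_k}{2}(t-z)^2+\sum_id_i|t-c_i|,\qquad z=\frac{x_k^Ty-\sum_{l\ne k}x_k^Tx_l\,\beta_l}{x_k^Tx_k}.$$
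Here the $d_i$ are positive constants, and the $c_i$ are 0 and the values of the neighbors of $k$.

The minimizer is nondecreasing in $z$ and in each $c_i$. Adding a constant to all these arguments adds the same constant to the minimizer. It is therefore 1-Lipschitz in $(z,c)$, by the observation of Crandall and Tartar (1980). Since $\rho(X)\le1$, the map $\beta\mapsto(z,c)$ is 1-Lipschitz as well. This proves the first claim.

The minimizer equals either some $c_i$, or $z$ plus one of finitely many constants. It is thus a continuous selection from finitely many affine functions of $\beta$. Near $b$, only those that agree with it at $b$ can be selected. On a ray from $b$, two such functions either coincide or meet only at $b$. By continuity, a single one is selected along the ray near $b$, which proves the second claim. ∎

The next argument uses induction on the number of maps, as is common for unrestricted products of contractions (Amemiya and Ando, 1965).

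**Lemma 2.** *Let $\rho(X)\le1$, let $K$ be compact, $S\subseteq\{1,\dots,p\}$ and $\eta>0$. There is a $\gamma>0$ with the following property. If a finite sequence of steps stays in $K$, visits exactly the coordinates in $S$ and lowers $g$ by at most $\gamma$, then it ends within $\eta$ of a common fixed point of the $T_k$, $k\in S$.*

*Proof.* The claim is trivial for empty $S$. Suppose it holds for all proper subsets of $S$ but fails for $S$. Take a sequence of counterexamples whose decrease of $g$ tends to 0.

After passing to a subsequence, the last coordinate to receive its first visit is always the same $k$, and the points $b_n$ just before that visit converge to some $b$. By the induction hypothesis and continuity, $b$ is fixed by $T_l$ for all $l\in S\setminus\{k\}$. Furthermore $g(b_n)-g(T_kb_n)\to0$, so $g(T_kb)=g(b)$. As the coordinate minimizer is unique, $T_kb=b$.

By Lemma 1, the $n$-th counterexample ends within $\|b_n-b\|$ of the common fixed point $b$. This is a contradiction. ∎

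*Proof of Theorem 1.* The run stays in a compact level set, and the decrease of $g$ per round tends to 0. By Lemma 2, any cluster point $\beta^\infty$ of the $\beta^{(m)}$ is fixed by all $T_k$. The distance to $\beta^\infty$ never increases, so the run converges to it.

Take $\delta$ from Lemma 1 for $b=\beta^\infty$, and let $K$ be the closed ball of radius $\delta$ around $\beta^\infty$. Take $\gamma$ from Lemma 2 for $\eta=\delta/4$ and $S=\{1,\dots,p\}$. Fix an integer $L>(\max_Kg-\min_Kg)/\gamma$.

Suppose that $\|\beta^{(m)}-\beta^\infty\|=s\delta$ with $0<s\le1$, and dilate the rest of the run by the factor $1/s$ around $\beta^\infty$. By Lemma 1, the result is again a run. It stays in $K$ and converges to $\beta^\infty$.

One of its first $L$ rounds lowers $g$ by at most $\gamma$, and hence ends within $\delta/4$ of a common fixed point. All later iterates stay within $\delta/4$ of that point, and so does their limit $\beta^\infty$. After $L$ rounds, the dilated run is therefore within $\delta/2$ of $\beta^\infty$. Undoing the dilation gives
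$$\|\beta^{(m+L)}-\beta^\infty\|\le\tfrac12\|\beta^{(m)}-\beta^\infty\|$$
for all large $m$. ∎

## B Proof of Theorems 2 and 3

We first construct slow forced trajectories and then reduce the row sums of their matrix. Afterwards we realize them in the Fused Lasso.

**Lemma 3.** *There is a $7\times7$ matrix $A$, with registers $Z_+,Z_-,C_+,C_-,D_+,D_-,H$, that has the following property. Let $\alpha_t>0$ be summable with $4/5\le\alpha_{t+1}/\alpha_t\le5/4$. Then there is a forced trajectory made of cycles $t=0,1,\dots$ such that:*

- *cycle $t$ fires $Z_\sigma,C_\sigma,D_\sigma,H$ in this order, for a sign $\sigma=\sigma_t$;*
- *the four firings of cycle $t$ have total size between $\alpha_t/3$ and $58\alpha_t$;*
- *both signs occur in any 12 consecutive cycles.*

*Proof.* Let $G=1000$ and $A=I+M$, where, with the registers in the order above,

$$
M=\begin{pmatrix}
-G-1&0&0&-1&0&0&G\\
0&-G-1&-G-1&-G&0&0&8G\\
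G-1&-G-1&-3G-1&-G-1&2G&0&9G\\
-G-1&G-1&-G-1&-3G-1&0&2G&9G\\
-1&0&1&0&-1&0&0\\
0&-1&0&1&0&-1&0\\
G&G&0&0&1&1&-2G-1
\end{pmatrix}.
$$

Since $R=-Mv$, firing register $i$ adds $R_i$ times column $i$ of $M$ to $R$. We construct the residuals first and recover $v$ at the end.

*One cycle.* Call $(z,c,d,h)$ *admissible* if
$$z>0,\qquad d=c-z,\qquad 0<h\le d,\qquad c\le10z.$$
Write $\langle x,x'\rangle_+=(x,x')$ and $\langle x,x'\rangle_-=(x',x)$. Start from the residuals in the first row of Table 2, with residual 0 for $D_{-\sigma}$. Adding $z,c,d,h$ times the columns $Z_\sigma,C_\sigma,D_\sigma,H$ gives the next four rows, and the residual of $D_{-\sigma}$ remains 0.

| | $(Z_+,Z_-)$ | $C_\sigma$ | $C_{-\sigma}$ | $D_\sigma$ | $H$ |
|---|---|---|---|---|---|
| start | $\langle z,\ c-Gz\rangle_\sigma$ | $c-(G-1)z$ | $c-(G-1)z$ | $0$ | $h-d-Gz$ |
| after $Z_\sigma$ | $\langle -Gz,\ c-Gz\rangle_\sigma$ | $c$ | $c-2Gz$ | $-z$ | $h-d$ |
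| after $C_\sigma$ | $(-Gz,\ -G(z+c))$ | $-3Gc$ | $-G(2z+c)$ | $d$ | $h-d$ |
| after $D_\sigma$ | $(-Gz,\ -G(z+c))$ | $-G(2z+c)$ | $-G(2z+c)$ | $0$ | $h$ |
| after $H$ | $(G(h-z),\ G(8h-z-c))$ | $G(9h-2z-c)$ | $G(9h-2z-c)$ | $0$ | $-2Gh$ |

*Table 2: The residuals during one cycle.*

By admissibility, each of the first four rows has exactly one positive entry, namely $z$, $c$, $d$ and $h$ respectively. The table therefore describes four forced firings.

*Joining two cycles.* Let the next cycle have sign $\sigma'$ and admissible sizes $(z',c',d',h')$, and put $(R_+,R_-)=\langle z',c'-Gz'\rangle_{\sigma'}$. In the first and last rows of the table, both $C$ residuals equal the sum of the two $Z$ residuals. Hence the last row of one cycle is the first row of the next exactly when

$$
h=\frac{z'}2+\frac{d'-h'}{2G},\qquad z=h-\frac{R_+}G,\qquad z+c=8h-\frac{R_-}G. \tag{2}
$$

Together with $d=c-z$, these equations determine the earlier sizes from the later ones, for either choice of $\sigma'$.

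To bound them, scale so that $z'=1$. Then $h\in[0.5,0.505]$ and $(c'-Gz')/G\in[-1,-0.99]$. This gives

$$
\begin{aligned}
\sigma'=+:&\qquad z\in[0.499,0.504],& z+c&\in[4.99,5.04],\\
\sigma'=-:&\qquad z\in[1.49,1.505],& z+c&\in[3.999,4.039].
\end{aligned} \tag{3}
$$

In both cases $d=(z+c)-2z\ge0.98>h$ and $c\le10z$. The earlier sizes are therefore admissible too.

*Choosing the signs.* Fix a horizon $T$, set $(z_T,c_T,d_T,h_T)=\alpha_T(1,2,1,1)$ and apply (2) backwards. With $\omega_t=z_t/\alpha_t$, choose $\sigma_{t+1}=+$ if $\omega_{t+1}\ge1$, and $\sigma_{t+1}=-$ otherwise. By (3),

$$
\frac{\omega_t}{\omega_{t+1}}\in
\begin{cases}[0.39,\,0.63]&\text{if }\sigma_{t+1}=+,\\ [1.19,\,1.89]&\text{if }\sigma_{t+1}=-.\end{cases} \tag{4}
$$

It follows by backward induction that $1/3\le\omega_t\le2$ for all $t\le T$.

Now let $T\to\infty$ along a diagonal subsequence on which, for every $t$, the sign stabilizes and the sizes converge. Equations (2) and all weak inequalities pass to the limit. The limits are admissible because $z_t\ge\alpha_t/3$ and $h_t\ge z_{t+1}/2$. With $\sigma_0=+$, we obtain an infinite sequence of cycles.

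The total size of cycle $t$ lies between $z_t$ and $29z_t$, which gives the stated bounds. Since $1.19^{11}>6$ and $0.63^{11}<1/6$, (4) shows that no sign occurs 11 times in a row among $\sigma_1,\sigma_2,\dots$

*Recovering the registers.* At any time, define $v_i$ as the total size of all future firings of register $i$. This is finite, and $v\to0$. The future firings add $Mv$ to the current residual, and the residuals tend to 0. Hence $R=-Mv=v-Av$ at all times, and the trajectory is forced. ∎

**Lemma 4.** *Let $A$ be a square matrix and $\rho_0>1$. There are an integer $\ell\ge1$ and a matrix $A'$, with absolute row sums at most $\rho_0$, such that every forced trajectory of $A$ gives one of $A'$. In it, each firing of size $s$ is replaced by $\ell+1$ firings of sizes $s,\rho_0s,\dots,\rho_0^\ell s$.*

*Proof.* Replace register $i$ by registers $v_{i,0},\dots,v_{i,\ell}$ and set
$$(A'v)_{i,0}=\rho_0^{-\ell}\sum_jA_{ij}v_{j,\ell},\qquad(A'v)_{i,k}=\rho_0v_{i,k-1}\quad(1\le k\le\ell).$$
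For large $\ell$, all absolute row sums are at most $\rho_0$.

In the state $v_{i,k}=\rho_0^kv_i$, register $(i,0)$ has residual $R_i$, and all registers with $k\ge1$ have residual 0. When $(i,0)$ fires, its residual becomes 0 and that of $(i,1)$ becomes positive. No other residual changes. This continues along the chain until $(i,\ell)$ fires, after which the state represents the next vector $v$. ∎

The last lemma connects the Fused Lasso with an order-constrained quadratic problem. Split $1,\dots,p$ into consecutive blocks. Let $\beta^\ast$ be positive, constant on each block and strictly decreasing from block to block. Given a positive definite $Q$, take $X=Q^{1/2}$ and define $y$ by
$$X^Ty=Q\beta^\ast+\lambda_1(1,\dots,1)^T+\lambda_2(1,0,\dots,0,-1)^T.$$
We write $e=\beta^\ast-\beta$, and call $e$ *ordered* if it is nondecreasing within each block.

**Lemma 5.** *The standard Fused Lasso with these data has the unique optimum $\beta^\ast$. There is an $\eta>0$ such that the following holds for all ordered $e$ with $e^TQe\le\eta$. We have $g(\beta)-g(\beta^\ast)=\frac12e^TQe$, and a step at $k$ minimizes $e^TQe$ over $e_k$ subject to $e$ remaining ordered.*

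*Proof.* Using $|x|=x+2(-x)_+$, the linear terms cancel and we get

$$
g(\beta)-g(\beta^\ast)=\frac12e^TQe+2\lambda_1\sum_k(-\beta_k)_++2\lambda_2\sum_{k<p}(\beta_{k+1}-\beta_k)_+. \tag{5}
$$

This proves the first claim. Choose $\eta$ so small that $e^TQe\le\eta$ implies that $\beta$ is positive, that $\beta$ decreases strictly between blocks, and that $\|Qe\|_\infty\le2\lambda_2$. Near such points, the only remaining penalty terms in (5) are the terms $2\lambda_2(e_k-e_{k+1})_+$ within blocks. They vanish if $e$ is ordered.

Let $\hat e$ be the constrained minimizer over $e_k$, which also satisfies $\hat e^TQ\hat e\le\eta$. If $(Q\hat e)_k>0$, then $\hat e_k$ is tied with its left neighbor in the block. The corresponding penalty term has subdifferential $[-2\lambda_2,0]$ in $e_k$, which contains $-(Q\hat e)_k$. If $(Q\hat e)_k<0$, the same holds with the right neighbor and $[0,2\lambda_2]$. Every other penalty term has 0 as a subgradient. Thus $\hat e$ minimizes $g$ in coordinate $k$. ∎

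Steps preserve both conditions on $e$, so the lemma applies to a whole run once it applies to the starting point.

*Proof of Theorem 2.* Let $A$ now denote the $N\times N$ matrix obtained from Lemmata 3 and 4. Use $N$ blocks of size two, and write $(u_i,f_i)$ for the entries of $e$ in block $i$. These belong to the leader and the follower, and $e$ is ordered if $u\le f$. For a large constant $\Lambda$, define the positive definite matrix $Q$ by
$$e^TQe=\|u-Af\|_2^2+\Lambda\Bigl(N\|f\|_2^2+\bigl(\textstyle\sum_if_i\bigr)^2\Bigr).$$

In a leader's row of $Q$, the diagonal entry is 1 and the other entries have absolute sum at most $\rho_0$. In a follower's row, the diagonal entry is at least $\Lambda(N+1)$ and the other entries have absolute sum $\Lambda(N-1)+O(1)$. Hence $\rho(X)\le\rho_0$ for large $\Lambda$.

By Lemma 5, a step at a leader is
$$u_i\leftarrow\min\{f_i,(Af)_i\}.$$
The derivative of $\frac12e^TQe$ with respect to $f_i$ is
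$$\Lambda\Bigl(Nf_i+\sum_jf_j\Bigr)-\bigl(A^T(u-Af)\bigr)_i.$$
On the set $0\le u\le f$, the last term is at most a constant times $\sum_jf_j$ in absolute value. For large $\Lambda$ the derivative is therefore nonnegative on this set, and a step at a follower is $f_i\leftarrow u_i$.

Take a forced trajectory and start at $u=f=v$. Forced trajectories are nonnegative and can be multiplied by any positive constant, so we may assume that Lemma 5 applies. Only the leader with a positive residual can move. Its move leaves $f$ unchanged, so afterwards only its follower can move. After these two moves, $u=f$ is the next point of the trajectory. Each cycle of Lemma 3 thus becomes $L=8(\ell+1)$ moves, whatever the order of the steps.

Given a regular sequence, put $\alpha_t=\varepsilon_{Lt}-\varepsilon_{L(t+1)}$. Then $\alpha_{t+1}/\alpha_t\to1$, and Lemma 3 applies after changing finitely many terms. At the start of cycle $t$, each register equals the sum of its future firings, so
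$$\|e\|\asymp\sum_{s\ge t}\alpha_s\asymp\varepsilon_{Lt}.$$
All entries of $e$ are nonnegative and nonincreasing in time, and regularity implies $\varepsilon_{r+1}/\varepsilon_r\to1$. Hence $\|e\|\asymp\varepsilon_r$ after $r$ moves. With Lemma 5, this proves (b).

A round visits every coordinate and so contains a move. Every coordinate moves during any 12 consecutive cycles, so a round contains at most $13L$ moves. This completes (a). If we skip Lemma 4, then $N=7$ and $p=14$. ∎

*Proof of Theorem 3.* We use the same matrix $A$, but block $i$ now consists of a leader $u_i$ and $J$ followers $f_{i1},\dots,f_{iJ}$ with mean $\bar f_i$. Let the symmetric matrix $Q$ have unit diagonal and the following other entries:

- $0$ between two leaders;
- $-A_{ij}/J$ between $u_i$ and each follower in block $j$;
- $\delta/(2NJ)$ between any two followers.

For large $J$ we have
$$\|Q-I\|_2\le\frac{\|A\|_2}{\sqrt J}+\frac\delta2\le\delta,$$
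so $Q$ is positive definite. The off-diagonal absolute row sums are at most $\rho_0$ for a leader, and at most $\delta/2+O(1/J)\le1$ for a follower. The design thus has the required properties.

By Lemma 5, a step at a leader is $u_i\leftarrow\min\{f_{i1},(A\bar f)_i\}$. The derivative of $\frac12e^TQe$ with respect to $f_{jk}$ is
$$\Bigl(1-\frac{\delta}{2NJ}\Bigr)f_{jk}+\frac{\delta}{2N}\sum_i\bar f_i-\frac1J(A^Tu)_j.$$
If $e$ is nonnegative and ordered, then $0\le u\le\bar f$, and this derivative is nonnegative for large $J$. Each follower therefore copies its left neighbor. If $e$ is constant on every block, with values $v$, the steps in block $i$ together perform the update $v_i\leftarrow\min\{v_i,(Av)_i\}$.

Arrange the blocks in the order $Z_+,Z_-,C_+,C_-,D_+,D_-,H$, with each register replaced by its chain from Lemma 4. One sweep then performs exactly one cycle. Take $\alpha_m=\varepsilon_m-\varepsilon_{m+1}$, change finitely many terms as before, and scale the trajectory so that Lemma 5 applies. Sweep $m$ changes $\beta$ by an amount $\asymp\alpha_m$, and the remaining error is $\asymp\sum_{s\ge m}\alpha_s\asymp\varepsilon_m$. ∎

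## C Proof of Theorem 4

*Proof.* There are only finitely many merges and freezes, so we consider the run after the last one. For a set $F$ that is not frozen, let $x_F=\sum_{k\in F}x_k$. No step at $F$ ends on a kink of the penalty, since this would cause a further merge or freeze. If $x_F=0$, the loss is piecewise linear in the value of $F$, and any move would end on a kink. Such sets no longer move.

For each other set $F$, the loss has derivative 0 just after the step at $F$ in sweep $m$. At that moment
$$x_F^T(y-X\beta)=s_F^{(m)}, \tag{6}$$
where $s_F^{(m)}$ is one of the finitely many possible slopes of the penalty.

A step of size $\Delta$ lowers $g$ by at least $\frac12\|x_F\|_2^2\Delta^2$, so the step sizes tend to 0. By (6), $s_F^{(m+1)}-s_F^{(m)}\to0$. Hence $s_F^{(m)}$ is eventually constant.

From then on, each step solves a fixed linear equation, and each sweep applies the same affine map. The differences $\beta^{(m+1)}-\beta^{(m)}$ are then the orbit of a vector under a fixed matrix. They tend to 0, so by the Jordan decomposition they do so geometrically. Summing them proves the claim. ∎

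## D Proof of Theorem 5

*Proof.* Let $e=\bar\beta-\beta$. The calculation that led to (5) shows that, up to a constant,
$$g=\frac12e^TQe+\kappa_2e_2+\kappa_4e_4+4\sum_k(-\beta_k)_++4\sum_{k<4}(\beta_{k+1}-\beta_k)_+,$$
where
$$Q=X^TX=\begin{pmatrix}1&-1&0&1\\-1&3&-1&-1\\0&-1&1&1\\1&-1&1&4\end{pmatrix}.$$
In particular, $\bar\beta$ is the global optimum if $\kappa_2=\kappa_4=0$.

Suppose that a sweep starts at $e=(a_m+b_m,a_m+b_m,b_m,b_m)$, where $0\le b_m\le a_m\le a\le1$ and $b_m\le b$. This holds for $m=0$. All points below satisfy $\beta_1\ge\beta_2\ge\beta_3\ge\beta_4\ge0$, so every penalty term has 0 as a subgradient. At a tie we may also use the kink of $4(e_1-e_2)_+$ or $4(e_3-e_4)_+$. We check the four steps by computing the derivative of the smooth part.

1. The derivative in $e_1$ is $e_1-a_m$. The step gives $e_1=a_m$.
2. At $e_2=a_m$, the derivative in $e_2$ is $2(a_m-b_m)+\kappa_2\in[0,4]$. The step gives $e_2=a_m$.
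3. The derivative in $e_3$ is $e_3-(a_m-b_m)$. Either it vanishes at $a_m-b_m\le b_m$, or it lies in $[-4,0]$ at the tie $e_3=b_m$. In both cases the step gives $e_3=b_{m+1}$.
4. At $e_4=b_{m+1}$, the derivative in $e_4$ is $5b_{m+1}+\kappa_4$. It lies in $[0,4]$ because $b_{m+1}\le a_m/2$. The step gives $e_4=b_{m+1}$.

Since $a_m=a_{m+1}+b_{m+1}$, the formula for $\beta^{(m)}$ follows by induction. For rational $a/b$, Euclid's algorithm stops at a pair $(d,0)$ with $d>0$. For irrational $a/b$, it tends to $(0,0)$. This proves (a).

For (b), let $b/a$ be irrational with continued fraction $[0;n_1,n_2,\dots]$. Define the remainders by $r_0=a$, $r_1=b$ and $r_{j-1}=n_jr_j+r_{j+1}$. After $m_j=n_1+\dots+n_j$ sweeps, the pair is $(r_j,r_{j+1})$, and
$$r_j\ge a\prod_{i\le j}(n_i+1)^{-1}.$$

We use two classical facts (Khinchin, 1964). For almost every real number, $m_j/j\to\infty$, and $j^{-1}\sum_{i\le j}\log n_i$ has a finite limit. For $m_{j-1}<m\le m_j$ we therefore have
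$$\|\beta^{(m)}-\bar\beta\|_\infty\ge r_j\ge e^{-O(j)}=e^{-o(m)}.$$
The responses for which $b/a$ is exceptional form a null set, which proves (b). ∎
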